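# Never Copying in a Clean Room: The Price of Output Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a generative model be guaranteed never to output anything similar to its training data, and still protect the users who build on its outputs? Under differential privacy, such a model must almost always refuse to answer. We show that Cohen's *clean-room copyright protection* is more permissive, and we determine how much more. For verbatim copies, a filter that also blocks a random θ fraction of all works multiplies Cohen's risk bound by at most $1/\theta$. This dependence on θ is optimal.

Our main result is an exact tradeoff for near-copies. Let works be $d$-bit strings, similar when within Hamming distance $\alpha d$ for a fixed $0<\alpha<1/2$. Train on $N$ uniform works, where $N\to\infty$ and $\ln N=o(d)$. Suppose the model must never copy, must be able to output an $e^{-\Delta d}$ fraction of all works, and must protect every $e^{-\Lambda d}$-blameless user, however many queries she makes. This is possible, with exponentially small risk, if $\Delta+\Lambda$ exceeds $\ln2-H(1/2-\alpha)$, where $H$ is binary entropy. Below that threshold, every training algorithm lets some blameless user reproduce a training work with probability $1-o(1)$.

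## 1 Introduction

A model provider would like to make two promises. The first is to authors: no prompt will make the model output anything substantially similar to a training work. The second is to users: if you are careful, what you make with the model is unlikely to infringe. We ask: **Can the provider keep both promises, and at what cost?**

Cohen [Coh25] sets the first promise aside and formalizes the second. A user is β-*blameless* if she would copy a work with probability at most β when the model is trained without it. Training is $(\kappa,\beta)$-*clean* if every such user copies with probability at most κ in the real world. Cohen proves that ε-differentially private (DP) training on $N$ unrelated works is clean with $\kappa\approx e^\varepsilon N\beta$.

An obvious improvement is to add an output filter. A user who publishes the model's output unchanged then has no risk of copying a training work. But a filter reveals what it blocks, and so endangers other users. This paper measures how far the improvement can go.

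**Our contributions.** Call a training algorithm *copy-free* if it keeps the first promise.

1. **We show that clean training can be copy-free** (Section 3). Decoys make a filter compatible with Cohen's theorem. For verbatim copying, the price is a factor $1/\theta$ in risk, where θ is the rate of over-blocking. We also give a filter for Hamming near-copies.

2. **We find the exact price when similarity means differing in at most an α fraction of bits** (Section 4). For uniform data of growing, subexponential size, the provider must pay $d(\ln2-H(1/2-\alpha))$ nats, up to $o(d)$. It can pay by shrinking the model's range, by demanding more care from users, or by any split of the two. The lower bound covers all training algorithms, whether or not they use a filter.

3. **We show that at small radii the price grows with the dataset** (Section 5). For $r\le d/32$ and $N$ between about $d$ and $e^{d/64}$, keeping half of all works available costs about $r^2/d+r\sqrt{(\ln N)/d}$ nats at radius $r$. Our bounds match up to a factor $O(\sqrt{\ln d})$ and an additive $O(\ln\ln N)$.

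For example, take a million uniform works of $10^5$ bits, with $\alpha=0.1$. Suppose a copy-free model can always produce at least a $10^{-100}$ fraction of all works. Then for some dataset, a $10^{-100}$-blameless user copies verbatim with probability above $0.89$. Cohen conjectures that careful people can reach β around $10^{-6}$ or $10^{-9}$.

**A reader's guide.** Sections 1.2 and 2 contain the definitions. The main lower bound needs only Sections 4.1–4.3 and Appendix A. The matching construction needs Sections 3.1 and 4.4.

**Related work.** Vyas, Kakade, and Barak [VKB23] began the study of provable copyright protection. Output filters for language models appear in [ITN+23, ZYM+25]. The closest work is by Debenedetti et al. [DSC+24], who show that such filters enable membership inference and extraction. They attack particular filters, whereas our lower bounds allow arbitrary over-blocking and randomization. Statistical limits on novelty and privacy for a single generated record are studied in [CUC26].

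Our deniability condition is a form of one-sided privacy [KDH+20, TKCY22]. Our verbatim filter is Mangat's randomized response [Man94], which has already been applied to Bloom filters [Tir25]. Goswami et al. [GPSS17] study the space needed to filter Hamming balls, and an isoperimetric $r^2/d$ term appears there too. Our constructions also borrow exponentially distributed radii [MPX13] and green-list watermarks [KGW+23]. Watermarks have been observed to suppress copying [PCA+24].

The geometric lemma behind our main lower bound is a Hamming analogue of Fathi's symmetrized Talagrand inequality [Fat18]. Its proof uses Marton's coupling [Mar86]. The idea of running one side backwards in time is due to Courtade, Fathi, and Mikulincer [CFM24], in Gaussian space. Section 5 uses the Chebyshev polynomial method of [CGY96].

### 1.1 On the use of legal terminology

We use legal terms only through their formal counterparts in [Coh25], and draw no legal conclusions. Hamming distance is a test case for substantial similarity.

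### 1.2 Notation

$\mathcal W$ is a countable set of works. The set $\mathsf{SubSim}(w)\ni w$ contains the works similar to $w$, and the notation extends to sets by union. A model $p$ maps each of countably many prompts to a distribution over outputs. Models and users may output a blank $\bot$, which is similar to nothing. A dataset $D$ is a list of works, and $D_{-i}$ omits its $i$th entry.

The following definitions are from [Coh25]. Fix a reflexive relation "stems from" and a set $\mathcal C$ of in-copyright works. Let $\mathcal C_D$ contain those $c\in\mathcal C$ from which some entry of $D$ stems. Put $N_D=|\mathcal C_D|$ and $\mathcal C_{-D}=\mathcal C\setminus\mathcal C_D$. The dataset is *golden* if at most one entry stems from each $c\in\mathcal C$.

A user is a randomized algorithm with black-box access to the model. Her output has law τ when the model is trained on $D$. It has law $\tau_{-c}$ when the entries stemming from $c$ are removed first. She is β-*blameless* if
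$$\tau_{-c}\big(\mathsf{SubSim}(\mathcal C_{-D}\cup\{c\})\big)\le\beta\qquad\text{for all }c\in\mathcal C.$$
Training is $(\kappa,\beta)$-*clean* for a class of datasets if $\tau(\mathsf{SubSim}(\mathcal C))\le\kappa$ for every $\mathcal C$, every $D$ in the class, and every β-blameless user. Both conditions range over all auxiliary inputs. We suppress these, since our upper bounds hold for each one and our lower bounds ignore them.

In the **Hamming setting**, $\mathcal W=\{\pm1\}^d$, the set $\mathsf{SubSim}(w)$ is the ball of radius $r$, and each work stems only from itself. We write μ for the uniform measure and σ for the measure of one such ball. For $a\in[-1,1]$, let
$$\psi(a)=\tfrac{1+a}2\ln(1+a)+\tfrac{1-a}2\ln(1-a).$$
This is the KL divergence of a sign with mean $a$ from a uniform sign, so $\psi(2\alpha)=\ln2-H(1/2-\alpha)$. It satisfies
$$\lambda a\le\psi(a)+\ln\cosh\lambda,\qquad\text{with equality at }a=\tanh\lambda. \tag{1}$$

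## 2 DP models cannot usefully be copy-free

**Definition 2.1 (Copy-free training).** The *range* of a model is $R(p)=\{y\in\mathcal W: p(y|x)>0\text{ for some prompt }x\}$. A training algorithm $\mathsf{Train}$ is *copy-free* if, for every $D$, the model $p\gets\mathsf{Train}(D)$ satisfies $R(p)\cap\mathsf{SubSim}(D)=\emptyset$ with probability 1. In the Hamming setting, the *coverage* of $p$ is $\mu(R(p))$.

Coverage is a weak measure of usefulness. A model cannot produce a work outside its range even when asked to repeat it.

**Proposition 2.2.** If $\mathsf{Train}$ is copy-free and $(\varepsilon,\delta)$-DP under insertion and deletion, then $\Pr[y\in R(\mathsf{Train}(D))]\le\delta$ for all $D$ and $y$.

*Proof.* The event has probability 0 once $y$ is inserted into $D$. ∎

## 3 Clean models can be copy-free

Proposition 2.2 uses the fact that inserting a work cannot make an event much less likely. Clean-room protection needs only the opposite inequality.

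### 3.1 Deniable filters preserve protection

**Definition 3.1 (Deniable filter).** A *filter* is a randomized map from $D$ to an allowed set $F(D)\subseteq\mathcal W\setminus\mathsf{SubSim}(D)$. It is $(K,\xi)$-*deniable* on $D$ if, for all $i$ and all events $E$,
$$\Pr[F(D)\in E]\le K\Pr[F(D_{-i})\in E]+\xi.$$

To apply a filter, train a model $q$ and draw $F$ independently. On prompt $x$, sample from $q(\cdot|x)$ conditioned on $F$, or return $\bot$ if $q(F|x)=0$. The result is copy-free and has range $R(q)\cap F$.

**Lemma 3.2.** Apply a filter that is $(K,\xi)$-deniable on a golden dataset $D$ to an $(\varepsilon,\delta)$-DP algorithm. Then every β-blameless user has
$$\tau(\mathsf{SubSim}(\mathcal C))\le(e^\varepsilon KN_D+1)\beta+N_D(\delta+e^\varepsilon\xi).$$

*Proof.* We follow [Coh25, Theorem 8.2]. For $c\in\mathcal C_D$, the clean room removes one entry. Remove it first from the input of the DP algorithm and then from the input of the filter. This gives
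$$\tau(\mathsf{SubSim}(c))\le e^\varepsilon(K\beta+\xi)+\delta.$$
If some $c$ lies in $\mathcal C_{-D}$, then $\tau=\tau_{-c}$, so $\tau(\mathsf{SubSim}(\mathcal C_{-D}))\le\beta$. Take a union bound. ∎

### 3.2 Decoys make a filter deniable

Take a countable family of sets $B_a\subseteq\mathcal W$ with weights $\pi_a\in(0,1]$. For each work $w$, fix a set of indices $\mathcal A_w$ such that $B_a\supseteq\mathsf{SubSim}(w)$ for all $a\in\mathcal A_w$. Suppose every $\mathcal A_w$ has the same total weight $m\in(0,1]$.

The *decoy filter* first draws a set $X$ containing each index $a$ independently with probability $\pi_a$. For each entry $w$ of $D$, it independently draws $a_w\in\mathcal A_w$ with probabilities $\pi_a/m$. It blocks $B_a$ for every index drawn in either step.

**Lemma 3.3.** For every integer $j\ge1$, the decoy filter is $(j/m,m^j)$-deniable on all datasets. If every $\mathcal A_w$ is a singleton, it is $(1/m,0)$-deniable.

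*Proof.* Fix an entry $w$ and condition on the draws for the other entries. Let $J(X)=|X\cap\mathcal A_w|$. For any nonnegative $f$,
$$\mathbb E f(X\cup\{a_w\})=\sum_{a\in\mathcal A_w}\frac{\pi_a}{m}\,\mathbb E[f(X)\mid a\in X]=\frac{\mathbb E[f(X)J(X)]}{m}.$$
Let $f$ indicate that the allowed set lies in $E$ and that $J\le j$. This gives the multiplicative term. The remaining event $J(X\cup\{a_w\})>j$ requires $J(X)\ge j$, which has probability at most $m^j$. For singletons and $j=1$, the remaining event is impossible. ∎

**Theorem 3.4 (Verbatim copies).** Let $\mathsf{SubSim}(w)=\{w\}$ and $0<\theta<1$.

(a) There is a $(1/\theta,0)$-deniable filter that allows each work outside $D$ with probability $1-\theta$.

(b) Suppose $|\mathcal W|\ge N$ and works stem only from themselves. Let $\mathsf{Train}$ be copy-free, with each work outside the dataset in its range with probability at least $1-\theta$. If it is $(\kappa,\beta)$-clean for golden datasets of size $N$, then $\kappa\ge\min\{1,N\beta/\theta\}$.

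*Proof.* For (a), use $B_w=\{w\}$, $\mathcal A_w=\{w\}$ and $\pi_w=\theta$.

For (b), let $\mathcal C=D$ consist of distinct works $c_1,\dots,c_N$, and fix $\zeta>0$. The user picks $i$ uniformly and queries each of the first $Q$ prompts $Q$ times. If she never sees $c_i$, she outputs it with probability $\min\{1,N\beta/(\theta+\zeta)\}$. In all other cases she outputs $\bot$.

For large $Q$, she misses $c_i$ in its clean room with probability at most $\theta+\zeta$. She is therefore β-blameless. In the real world she always misses it. Let $\zeta\to0$. ∎

**Theorem 3.5 (Near-copies).** In the Hamming setting, let $0<\theta\le1/2$, $0<\xi<1$, and $t\ge\max\{8r,16\ln(N/\theta)\}$. There is a $(K,\xi)$-deniable filter with
$$K=\frac{\lceil\log_2(1/\xi)\rceil}{\theta}\exp\left(\frac{8r^2}{t}+4r\sqrt{\frac{\ln(N/\theta)}{t}}\right).$$
On datasets of size at most $N$, it allows each work at distance at least $t$ from all entries with probability at least $1-2\theta$.

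The proof is in Appendix B.

## 4 The exact price of never copying

**Theorem 4.1 (Main theorem).** Fix $0<\alpha<1/2$ and $\Delta,\Lambda>0$. In the Hamming setting, let $d\to\infty$ with $r=\lfloor\alpha d\rfloor$, $N\to\infty$ and $\ln N=o(d)$. Put $\beta=e^{-\Lambda d}$.

(a) Suppose $\Delta+\Lambda<\psi(2\alpha)$. Let $\mathsf{Train}$ be copy-free, and suppose that on $N$ independent uniform works it has coverage at least $e^{-\Delta d}$ with probability at least γ. If it is $(\kappa,\beta)$-clean for golden datasets of size $N$, then $\kappa\ge\gamma-o(1)$.

(b) Suppose $\Delta+\Lambda>\psi(2\alpha)$, and fix ε. For large $d$, any $(\varepsilon,0)$-DP algorithm whose models have range $\mathcal W$ can be filtered so that:

- it is copy-free;
- it always has coverage at least $e^{-\Delta d}$ on datasets of size at most $N$; and
- it is $(e^{-\Omega(d)},\beta)$-clean for golden datasets of size at most $N$.

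To prove (a), we use the model's range to build a very small set that contains most of the training data. We first show why this suffices.

### 4.1 A membership test gives a blameless copier

**Lemma 4.2.** In the Hamming setting, let $T$ map subsets of $\mathcal W$ to subsets of $\mathcal W$, with $\mu(T(F))\le\eta$ for every $F$. Draw $D=(c_1,\dots,c_N)\sim\mu^N$ and $p\gets\mathsf{Train}(D)$, and let
$$\gamma_T=\frac1N\sum_i\Pr[c_i\in T(R(p))].$$
If $\mathsf{Train}$ is $(\kappa,\beta)$-clean for golden datasets of size $N$, then
$$\kappa\ge\gamma_T-N\sigma-\frac{\eta}{N\beta}.$$

*Proof.* Let $\hat R$ be the set of works seen after querying each of the first $Q$ prompts $Q$ times. Fix $\zeta>0$. Since $\mathcal W$ is finite, dominated convergence gives a $Q$ for which $\hat R=R(p)$ with overall probability at least $1-\zeta$.

Given $D$, let $\eta_i$ be the probability that $c_i\in T(\hat R)$ when the model is trained on $D_{-i}$. Since $c_i$ is independent of $D_{-i}$, we have $\mathbb E\eta_i\le\eta$. Call $i$ *good* if $\eta_i\le N\beta$ and $c_i$ is similar to no other entry. By Markov's inequality, $i$ fails to be good with probability at most $\eta/(N\beta)+N\sigma$.

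For each $D$, let $\mathcal C=\{c_i:i\text{ is good}\}$. Then $D$ is golden and $\mathcal C_{-D}=\emptyset$. The user computes $\hat R$ and picks $i$ uniformly. She outputs $c_i$ if $i$ is good and $c_i\in T(\hat R)$, and outputs $\bot$ otherwise.

In the clean room for $c_i\in\mathcal C$, her output is similar to $c_i$ with probability $\eta_i/N\le\beta$. So she is blameless, and her real copying probability is at most κ. Averaged over $D$, that probability is at least $\gamma_T-\zeta-N\sigma-\eta/(N\beta)$. Let $\zeta\to0$. ∎

### 4.2 Few works are far from the range, outside one halfspace

The natural test accepts every work that is far from the range. It is too weak. The caps $\{\sum_jy_j\ge\alpha d\}$ and $\{\sum_jy_j\le-\alpha d\}$ are at least $\alpha d$ apart, and the product of their measures is $e^{-2\psi(\alpha)d+o(d)}$. That exponent is at most half of the $\psi(2\alpha)$ we need.

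However, a cap is heavily biased in one direction, and many independent training works cannot share such a bias. The next lemma shows that excluding a single direction recovers the full exponent. It rests on a scalar inequality, proved in Appendix A.

**Lemma 4.3.** For every $\lambda>0$ and $b\in[-1,1]$, there is $s(b)\in[-\lambda,\lambda]$ such that for all $a\in[-1,1]$,
$$\lambda|a-b|+s(b)\,a\le\psi(a)+\psi(b)+\ln\cosh\lambda.$$

**Lemma 4.4.** For every nonempty $F\subseteq\{\pm1\}^d$ and $\lambda>0$, there is $v_F\in[-1,1]^d$ with the following property. Every nonempty $A\subseteq\{\pm1\}^d$, with mean vector $\bar A$, satisfies
$$\ln\frac1{\mu(A)\mu(F)}\ \ge\ \lambda\big(2\operatorname{dist}(A,F)+\langle v_F,\bar A\rangle\big)-d\ln\cosh\lambda.$$

*Proof.* We couple a uniform $X\in A$ with a uniform $Y\in F$, using independent variables $U_1,\dots,U_d$ uniform on $[-1,1]$.

Generate $X$ from left to right. Let $a_j$ be the conditional mean of coordinate $j$ in $A$ given $X_1,\dots,X_{j-1}$. Set $X_j=1$ exactly when $U_j\le a_j$.

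Generate $Y$ from right to left. Let $b_j$ be the conditional mean of coordinate $j$ in $F$ given $Y_{j+1},\dots,Y_d$. Set $Y_j=1$ exactly when $U_j\le b_j$.

Now $a_j$ depends only on $U_1,\dots,U_{j-1}$, and $b_j$ depends only on $U_{j+1},\dots,U_d$. So $a_j$, $b_j$ and $U_j$ are independent. In particular $\Pr[X_j\ne Y_j]=\frac12\mathbb E|a_j-b_j|$, and hence
$$\sum_j\mathbb E|a_j-b_j|\ge2\operatorname{dist}(A,F).$$
The chain rule for KL divergence gives
$$\sum_j\mathbb E\psi(a_j)=\ln\frac1{\mu(A)},\qquad\sum_j\mathbb E\psi(b_j)=\ln\frac1{\mu(F)}.$$

Define $(v_F)_j=\mathbb E s(b_j)/\lambda$, which does not depend on $A$. By independence, $\mathbb E[s(b_j)a_j]=\lambda(v_F)_j\bar A_j$. Apply Lemma 4.3 to each pair $(a_j,b_j)$, take expectations, and sum. ∎

### 4.3 The lower bound

We prove a finite version of Theorem 4.1(a).

**Theorem 4.5.** In the Hamming setting, let $r=\lfloor\alpha d\rfloor$ and $0<\nu<2\alpha<1$. Let $\mathsf{Train}$ be copy-free, and suppose that on $D\sim\mu^N$ it has coverage at least $\rho>0$ with probability at least γ. If it is $(\kappa,\beta)$-clean for golden datasets of size $N$, then
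$$\kappa\ \ge\ \gamma-\frac{1/d+1/\sqrt N}{\nu^2}-Ne^{-d\psi(1-2\alpha)}-\frac{e^{-d\psi(2\alpha-\nu)}}{\rho N\beta}.$$

*Proof.* Choose λ with $\tanh\lambda=2\alpha-\nu$. If $\mu(F)<\rho$, let $T(F)=\emptyset$. Otherwise let
$$T(F)=\{w:\operatorname{dist}(w,F)>\alpha d\ \text{ and }\ \langle v_F,w\rangle\ge-\nu d\}.$$

*The test accepts few works.* If $T(F)$ is nonempty, apply Lemma 4.4 with $A=T(F)$. By the equality case of (1),
$$\mu(T(F))\le\eta:=e^{-d\psi(2\alpha-\nu)}/\rho.$$

*The test accepts most training works.* Let $\Sigma=\frac1N\sum_ic_ic_i^{\top}$. Simultaneously for all $v\in[-1,1]^d$,
$$\frac{\#\{i:\langle v,c_i\rangle<-\nu d\}}{N}\le\frac{v^\top\Sigma v}{\nu^2d^2}\le\frac{\sum_{j,k}|\Sigma_{jk}|}{\nu^2d^2}.$$
The diagonal entries of Σ equal 1, and each other entry has second moment $1/N$. So the right side has expectation at most $(1/d+1/\sqrt N)/\nu^2$. By copy-freeness, every $c_i$ is at distance more than $\alpha d$ from $R(p)$. Therefore
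$$\gamma_T\ge\gamma-(1/d+1/\sqrt N)/\nu^2.$$

Apply Lemma 4.2 with the Chernoff bound $\sigma\le e^{-d\psi(1-2\alpha)}$. ∎

*Proof of Theorem 4.1(a).* Fix ν small enough that $\psi(2\alpha-\nu)>\Delta+\Lambda$, and take $\rho=e^{-\Delta d}$. All three error terms tend to zero. ∎

The example in the introduction takes $\nu=0.1$ and uses $\psi(0.1)\ge0.005$.

The user in Lemma 4.2 knows the dataset, as Cohen's definition permits. For $\alpha\le1/4$ this is unnecessary, because the model can tell her which works were used.

**Proposition 4.6.** If $\alpha\le1/4$, then Theorem 4.1(a) is witnessed by a user who knows only $N$ lists, each of $\lceil1/\beta\rceil$ independent uniform works. The dataset consists of one secret, uniformly chosen entry from each list.

The proof is in Appendix C.

### 4.4 The matching construction

We watermark one part of each output and filter the other part. The watermark costs coverage, and the filter costs deniability.

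*Proof of Theorem 4.1(b).* Write $I=\psi(2\alpha)$. Since $\Delta+\Lambda>I$, there is $f\in(0,1)$ with $fI<\Delta$ and $(1-f)I<\Lambda$. Split each work as $y=(y',y'')$, with lengths $d_1=\lfloor fd\rfloor$ and $d_2=d-d_1$.

Let $\Phi_n(x)$ be the probability that a sum of $n$ uniform signs is at least $x$. Put $h=\sqrt{2d\ln(2N)}$, which is $o(d)$. For $j=1,2$, Hoeffding's inequality and Stirling's formula give
$$\Phi_{d_j}(h)\le\frac1{2N},\qquad\Phi_{d_j}(h+2\alpha d_j)=e^{-Id_j+o(d)}.$$

On a dataset $(w_1,\dots,w_n)$ with $n\le N$, make the following independent draws.

1. Draw a key $g\in\{\pm1\}^{d_1}$ uniformly, subject to $\langle g,w_i'\rangle<h$ for all $i\le n$.
2. For $i\le n$, draw $z_i\in\{\pm1\}^{d_2}$ uniformly, subject to $\langle z_i,w_i''\rangle\ge h+2\alpha d_2$.
3. For $n<i\le N$, draw a decoy $z_i\in\{\pm1\}^{d_2}$ uniformly.

The allowed set is
$$F=\{y:\langle g,y'\rangle\ge h+2\alpha d_1\ \text{ and }\ \langle z_i,y''\rangle<h\text{ for all }i\le N\}.$$
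On larger datasets, let $F=\emptyset$.

*Copy-freeness.* Flipping one bit changes an inner product by 2. So every $y\in F$ differs from $w_i$ in more than $\alpha d_1$ bits of the first part and more than $\alpha d_2$ bits of the second.

*Coverage.* The $z_i$ together exclude at most half of the strings $y''$. Thus $\mu(F)\ge\frac12e^{-Id_1+o(d)}$, which is at least $e^{-\Delta d}$ for large $d$.

*Deniability.* At least half of all keys satisfy the constraints in step 1. So each key is at most twice as likely under $D$ as under $D_{-i}$. The set $F$ does not depend on the order of the $z_j$, so removing $w_i$ amounts to replacing $z_i$ with a decoy. Each value of $z_i$ is at most $1/\Phi_{d_2}(h+2\alpha d_2)$ times as likely as it is for a decoy. Hence the filter is $(K,0)$-deniable with $K=e^{(1-f)Id+o(d)}$.

Since $N_D\le N$, Lemma 3.2 bounds the risk by $(e^\varepsilon KN+1)e^{-\Lambda d}=e^{-\Omega(d)}$. ∎

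## 5 Larger datasets cost more at small radii

The exponent in Theorem 3.5 contains a term that grows with $N$. Such a term is necessary.

**Theorem 5.1.** There is an absolute constant $c_0>0$ for which the following holds. In the Hamming setting, suppose $1\le k<d$, $\sum_{j\le k}\binom dj\le c_0N$, and $N\sigma\le1/64$. Let $\mathsf{Train}$ be copy-free, and suppose that on $D\sim\mu^N$ it has coverage at least $1/2$ with probability at least $1/2$. If it is $(\kappa,\beta)$-clean for golden datasets of size $N$, then
$$\kappa\ge\frac1{32}-\frac{12}{N\beta}\exp\left(-\frac{r^2}{2d}-2r\sqrt{\frac kd}\right).$$

The proof is in Appendix D.

To compare the two theorems, fix $\kappa=1/64$. Assume $r\le d/32$ and $(d+1)/c_0\le N\le e^{d/64}/20$. Taking $k=\lfloor\ln(c_0N)/\ln(d+1)\rfloor$, Theorem 5.1 requires
$$\ln\frac1{N\beta}\ge\Omega\left(\frac{r^2}d+r\sqrt{\frac{\ln N}{d\ln d}}\right)-O(1).$$

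For the upper bound, apply Theorem 3.5 to a $(1,0)$-DP algorithm with full range. Use $t=d/4$, $\theta=1/20$ and $\xi=1/(1000N)$. The expected blocked fraction is at most $1/10+Ne^{-d/8}\le1/4$, so the coverage condition holds. By Lemma 3.2, it suffices to take
$$\ln\frac1{N\beta}=O\left(\frac{r^2}d+r\sqrt{\frac{\ln N}d}+\ln\ln N\right).$$

## 6 Discussion

### 6.1 Which filters can a clean model afford?

Clean-room protection permits something that DP forbids: an absolute guarantee against outputting training works. The guarantee is cheap for verbatim copies. In the regime of Section 5, it remains cheap up to about $\sqrt{d/\ln N}$ edits. Once similarity tolerates a constant fraction of edits, the cost is exponential in the length of a work. Theorem 4.1 shows that combining a watermark with a filter only moves this cost between the model and its users.

### 6.2 What remains open?

Our lower bounds for near-copies concern uniform data and guarantees that hold with probability 1. Their users may make exponentially many queries, or more. Cohen's definition covers these users, but a variant restricted to efficient users might have a lower price. We also leave open the $\sqrt{\ln d}$ gap in Section 5 and the exact tradeoff when $N=e^{\Theta(d)}$.

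## A Proof of Lemma 4.3

Write $L=\ln\cosh$. Negating $a$, $b$ and $s$ if necessary, assume $b\ge0$. Applying (1) separately for each sign of $a-b$ gives
$$\lambda|a-b|+sa-\psi(a)\le\max\{L(\lambda+s)-\lambda b,\ L(\lambda-s)+\lambda b\}. \tag{2}$$
We must choose $s$ so that this maximum is at most $L(\lambda)+\psi(b)$. For $b=0$, take $s=0$.

Let $b^*(\lambda)=L(2\lambda)/(2\lambda)$. This is the average of $\tanh$ over $[0,2\lambda]$, so it increases continuously from 0 to 1.

*Case 1: $b\ge b^*(\lambda)$.* Take $s=\lambda$. The maximum in (2) equals $\lambda b$, and (1) gives the claim.

*Case 2: $0<b\le b^*(\lambda)$.* The first term in the maximum is the smaller one at $s=0$, and is at least the second at $s=\lambda$. Choose $s\in(0,\lambda]$ so that both equal a common value $m$. Then $\cosh(\lambda\pm s)=e^{m\pm\lambda b}$. Adding and subtracting,
$$\cosh\lambda\cosh s=e^m\cosh\lambda b,\qquad\sinh\lambda\sinh s=e^m\sinh\lambda b.$$
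Substituting into $\cosh^2s-\sinh^2s=1$ gives
$$m-L(\lambda)=G(\lambda):=-\frac12\ln\left(1-\frac{\sinh^2\lambda b}{\sinh^2\lambda}\right).$$

The logarithmic derivative of $\sinh(\lambda b)/\sinh\lambda$ in λ is $(\lambda b\coth\lambda b-\lambda\coth\lambda)/\lambda$. This is negative, because $x\coth x$ is increasing and $b<1$. So $G$ is decreasing.

Choose $\lambda_0\in(0,\lambda]$ with $b^*(\lambda_0)=b$. At $\lambda_0$, the two terms are equal for $s=\lambda_0$, with common value $\lambda_0b$. Hence
$$G(\lambda)\le G(\lambda_0)=\lambda_0b-L(\lambda_0)\le\psi(b),$$
where the last step is (1). ∎

## B Proof of Theorem 3.5

Let $x=4r/t+2\sqrt{\ln(N/\theta)/t}$. The assumptions give $x\le1$. Put $\lambda=2x$ and $Z=(1+e^{-\lambda})^d$.

For $z\in\{\pm1\}^d$ and each integer $\ell\ge0$, let $B_{z,\ell}$ be the ball of radius ℓ about $z$. Give it weight
$$\pi_{z,\ell}=\theta(1-e^{-\lambda})e^{-\lambda\ell}/Z.$$
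Let $\mathcal A_w=\{(z,\ell):\ell\ge\operatorname{dist}(z,w)+r\}$. By the triangle inequality, each of these balls contains $\mathsf{SubSim}(w)$.

For every $y$, we have $\sum_ze^{-\lambda\operatorname{dist}(z,y)}=Z$. So the balls containing $y$ have total weight θ, and $\mathcal A_w$ has total weight $m=\theta e^{-\lambda r}\le1/2$. Lemma 3.3 with $j=\lceil\log_2(1/\xi)\rceil$ gives the stated deniability.

Now let $y$ be at distance at least $t$ from every entry. The decoys block it with probability at most θ. The ball drawn for an entry $w$ blocks it with probability
$$\frac{\theta}{mZ}\sum_ze^{-\lambda\max\{\operatorname{dist}(z,w)+r,\ \operatorname{dist}(z,y)\}}\ \le\ e^{xr}(\cosh x)^{-\operatorname{dist}(w,y)}.$$
Here we replaced the maximum by the average and factored the sum over coordinates. Since $\ln\cosh x\ge x^2/4$ on $[0,1]$, this is at most $e^{-x(tx/4-r)}\le\theta/N$. A union bound over the entries finishes the proof. ∎

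## C Proof of Proposition 4.6

Use $T$ and η from Theorem 4.5, with ν as in the proof of Theorem 4.1(a). Use $\hat R$ and ζ from Lemma 4.2, and let $m=\lceil1/\beta\rceil$. The user picks a list uniformly. She outputs its first entry that lies in $T(\hat R)$, or $\bot$ if there is none.

Let $c_i$ be the training work in list $i$. The other entries of that list are independent of $D$ and $\hat R$. So in the real world, she outputs the training work of her chosen list with probability at least $\gamma_T-\zeta-m\eta$.

Given the lists and the secret positions, let $\beta_i$ be her probability of outputting a work similar to $c_i$ when the model is trained on $D_{-i}$. In that experiment her view is independent of the secret position in list $i$. So she selects that position with overall probability at most $1/(Nm)$. If she selects any other entry, it is the one she would select if told to skip that position, and the latter is independent of $c_i$. Hence
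$$\mathbb E\beta_i\le\frac1{Nm}+\sigma.$$

Let $\mathcal C$ contain those $c_i$ that occur once in $D$ and have $\beta_i\le\beta$. Then $D$ is golden and the user is blameless. By Markov's inequality, her average copying probability is at least
$$\gamma_T-\zeta-m\eta-\frac1N-\frac\sigma\beta-N\sigma.$$

The choice of ν gives $m\eta\to0$. For $\alpha\le1/4$, we have $\sigma\le e^{-d\psi(1-2\alpha)}\le e^{-d\psi(2\alpha)}$. So $\sigma/\beta$ and $N\sigma$ also tend to zero. Finally, $\gamma_T\ge\gamma-o(1)$ and ζ is arbitrary. ∎

## D Proof of Theorem 5.1

We build a test for Lemma 4.2. Let $P$ average a function over the $d$ neighbors of a point. It acts on Fourier level $j$ with eigenvalue $1-2j/d$. Put $\omega=k/d$, let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and define
$$S(x)=\mathsf T_r\Big(\frac{x+\omega}{1-\omega}\Big)\Big/\,\mathsf T_r\Big(\frac{1+\omega}{1-\omega}\Big).$$
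Then $S(1)=1$ and $|S|\le1$ on $[-1,1]$. The denominator is at least $\frac12\big(\frac{1+\sqrt\omega}{1-\sqrt\omega}\big)^r\ge\frac12e^{2r\sqrt\omega}$. So $|S|\le2e^{-2r\sqrt\omega}$ on $[-1,1-2\omega]$.

If $\mu(F)<1/2$, let $T(F)=\emptyset$. Otherwise write $S(P)\mathbf 1_F=g+g'$, where $g$ is the part of Fourier degree at most $k$. By Parseval's identity,
$$\mathbb Eg=\mu(F),\qquad\mathbb Eg^2\le\mu(F),\qquad\mathbb E(g')^2\le4e^{-4r\sqrt\omega}.$$
Let $T(F)=\{w:\operatorname{dist}(w,F)>r\text{ and }g(w)\ge1/4\}$.

*The test accepts few works.* Since $S$ has degree $r$, the function $S(P)\mathbf 1_F$ vanishes at distance more than $r$ from $F$. So $g'\le-1/4$ on $T(F)$, which gives $\mu(T(F))\le64e^{-4r\sqrt\omega}$.

For a second bound, let $m$ be the mean of $\operatorname{dist}(\cdot,F)$. McDiarmid's inequality gives $\mu(F)\le e^{-2m^2/d}$ and $\mu(T(F))\le e^{-2(r-m)_+^2/d}$. The product of these bounds is at most $e^{-r^2/d}$, so $\mu(T(F))\le2e^{-r^2/d}$. Taking the geometric mean of the two estimates,
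$$\mu(T(F))\le12\exp\big(-r^2/(2d)-2r\sqrt\omega\big).$$

*The test accepts many training works.* By Cauchy–Schwarz,
$$\mu(g\ge1/4)\ge\mu\big(g\ge\tfrac12\mathbb Eg\big)\ge\frac{(\mathbb Eg)^2}{4\,\mathbb Eg^2}\ge\frac18.$$
The sets $\{g\ge1/4\}$ with $\deg g\le k$ form a class of VC dimension at most $M=\sum_{j\le k}\binom dj$. For such a class, the expected largest difference between empirical and true measure on $N$ independent samples is at most $C\sqrt{M/N}$, with $C$ absolute [Ver18, Theorem 8.3.23]. Choose $c_0$ so that this is at most $1/64$.

By copy-freeness, every training work meets the distance condition. Hence $\gamma_T\ge\frac12\cdot\frac18-\frac1{64}=\frac3{64}$. Lemma 4.2 and $N\sigma\le1/64$ complete the proof. ∎
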